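# On the Tightness of Local Convexity Bounds for Quadratic Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyak's convexity radius for $m$ quadratic functions of $n$ variables is computed from an upper bound on a Lipschitz constant. We disprove Xia's conjecture that his semidefinite bound is the tightest one: its worst-case ratio to his Gershgorin bound (with one missing absolute value restored) is $(\sqrt2+o(1))m^{1/8}$. We also show that level $k\le m$ of the matrix sum-of-squares hierarchy, which raises the degree in the $m$ multipliers only, loses a factor $m^{o(1)}\sqrt{m/k}$ in the worst case. Both worst cases are taken over all $n$. For fixed $k$ and $\delta>0$, a loss of $m^{1/2-\delta}$ already occurs with $n$ polynomial in $m$.

## 1 Introduction

Consider the map $f=(f_1,\dots,f_m)$ on $\mathbb R^n$ with components
$$f_i(x)=\tfrac12x^TA_ix+a_i^Tx,\qquad i=1,\dots,m,$$
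where the $A_i$ are real symmetric matrices, not all zero. We ask how large a radius $\epsilon$ can be certified to make
$$F_m(\epsilon)=\{f(x):\|x\|\le\epsilon\}$$
convex.

Convexity of quadratic images has been studied since the 1941 paper of Dines [1]. In 2001, Polyak [2] gave a radius that depends on the Lipschitz constant of $\nabla f$. With $A(c)=\sum_ic_iA_i$, this constant is
$$L_f=\max_{\|y\|=1}\|[A_1y\ \dots\ A_my]\|=\max_{\|c\|=1}\|A(c)\|.$$

**Theorem 1 ([2]).** *Let $\nu=\min_{\|c\|=1}\|\sum_ic_ia_i\|>0$ and $L_b\ge L_f$. Then $F_m(\epsilon)$ is convex for $0<\epsilon<\nu/(2L_b)$.*

The number $L_f$ is a tensor spectral norm and is NP-hard to compute [3]. Polyak used the bound $L=(\sum_i\|A_i\|^2)^{1/2}$, which satisfies $L\le\sqrt m\,L_f$. In 2014, Xia [4] proposed three other bounds. Put
$$Q=\sum_iA_i^2,\qquad T=\sum_iA_i\otimes A_i,\qquad G_i=\sum_j|A_iA_j|,$$
where absolute values are entrywise. The first two bounds are
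$$L_{\rm new}^2=\lambda_{\max}(Q),\qquad \overline L_{\rm new}^2=\max_i\lambda_{\max}\Big(\frac{G_i+G_i^T}2\Big).$$
In [4], the term $j=i$ of $G_i$ has no absolute value. It needs one in general (Remark 3), and the two definitions agree on all our extremal examples. The third bound is the convex semidefinite program
$$\widetilde L_{\rm new}^2=\max\big\{B(Z): Z\succeq0,\ \operatorname{tr}Z=1,\ {\rm vec}(I)^TZ\,{\rm vec}(I)=1,\ \|Z\,{\rm vec}(I)\|\le1\big\},$$
where $q=(Q\otimes Q)\bullet Z$, $t=T^2\bullet Z$, and, on the domain $t\ge q/m$,
$$B(Z)=\frac{\sqrt q}m+\sqrt{\frac{m-1}m\Big(t-\frac qm\Big)}.\tag{1}$$
Xia conjectured that $\widetilde L_{\rm new}$ is the smallest of these bounds. Later that year, Dymarsky [5] expressed the radius of stable convexity as a nonconvex minimum, and suggested that better relaxations of $L_f$ should exist.

A standard source of such relaxations is the matrix sum-of-squares hierarchy
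$$L_k^2=\inf\Big\{\lambda:\ \|c\|^{2k-2}\big(\lambda\|c\|^2\|y\|^2-\|A(c)y\|^2\big)\text{ is a sum of squares in }(c,y)\Big\}.\tag{2}$$
It is the real form of the 2004 hierarchy of Doherty, Parrilo and Spedalieri [6]. For fixed $k$, it is a semidefinite program of polynomial size. We have $L_f\le L_{k+1}\le L_k$, and Lagrange's identity gives $L_1\le L_{\rm new}$. In 2009, Navascués, Owari and Plenio [7] proved a relative error $O(m^2/k^2)$ for $k\gtrsim m$ in the complex case. Fang and Fawzi [8] extended this to real matrix polynomials in 2019.

For the stronger hierarchy that raises the degree in all variables, random cubic forms in $m$ variables have gap $m^{1/4}$, up to logarithms, at constant degree. Hsieh et al. [9] review these lower bounds and prove an upper bound $O(\sqrt{m/k})$.

In this paper, we show that Xia's conjecture holds against $L$ and $L_{\rm new}$ but fails against $\overline L_{\rm new}$, and we find the sharp size of the failure. We then determine the worst case of $L_k/L_f$ over all $n$, at every level $k\le m$, up to a factor $m^{o(1)}$. In particular, neither Xia's bounds nor $m^{o(1)}$ levels of (2) improve the exponent in Polyak's estimate $L\le\sqrt m\,L_f$.

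Section 2 proves the two main theorems. Section 3 gives the matching upper bound for (2) and a small counterexample. Section 4 lists two remaining questions.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product, and $X\bullet Y=\operatorname{tr}(XY^T)$. The vector ${\rm vec}(X)$ lists the columns of $X$, so that $(A_i\otimes A_i){\rm vec}(X)={\rm vec}(A_iXA_i)$. A *state* is a Hermitian matrix $\rho\succeq0$ of trace one. The *weight* ${\rm wt}(\xi)$ of a vector is its number of nonzero entries. Logarithms are natural unless a base is shown.

## 2 Main Results

We begin with the conjecture. The proof uses the extremal property of the matrix geometric mean.

**Lemma 1 ([10, Theorem 4.1.3]).** *Let $P,R\succeq0$ commute and let $X$ be symmetric. If $\begin{bmatrix}P&X\\X&R\end{bmatrix}\succeq0$, then $\pm X\preceq(PR)^{1/2}$.*

The cited result concerns positive definite $P,R$. The semidefinite case follows by continuity.

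**Theorem 2.** *We always have $\widetilde L_{\rm new}\le L_{\rm new}\le L$. On the other hand, for every $m\ge1$,*
$$2m^{1/4}-2\ <\ \sup\frac{\widetilde L_{\rm new}^2}{\overline L_{\rm new}^2}\ \le\ 2m^{1/4},\tag{3}$$
*where the supremum is over all $n$ and all $A_1,\dots,A_m$. The lower bound holds already for matrices with entries $0$ and $1$.*

*Proof.* Applying the Cauchy–Schwarz inequality to (1) gives $B(Z)\le\sqrt t$. Hence
$$\widetilde L_{\rm new}^2\le\tau:=\|T\|.\tag{4}$$
Let $W=Q^{1/2}\otimes Q^{1/2}$. Since
$$\begin{bmatrix}Q\otimes I&T\\T&I\otimes Q\end{bmatrix}=\sum_i\begin{bmatrix}A_i\otimes I\\I\otimes A_i\end{bmatrix}\begin{bmatrix}A_i\otimes I\\I\otimes A_i\end{bmatrix}^T\succeq0,$$
Lemma 1 gives $\pm T\preceq W$. Thus $\tau\le\|Q\|\le\sum_i\|A_i\|^2$, which proves the first assertion.

Let $\mu=\max_i\|G_i\|$. We use repeatedly that $|X|\le Y$ entrywise implies $\|X\|\le\|Y\|$. Together with the Perron–Frobenius theorem, this gives
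$$\mu\le\max_i\|G_i+G_i^T\|=2\overline L_{\rm new}^2.\tag{5}$$
It also gives
$$\|Q^{1/2}A_j\|^2=\Big\|\sum_l(A_jA_l)(A_jA_l)^T\Big\|\le\|G_jG_j^T\|\le\mu^2.$$
Consequently, the $(a,b)$ block of
$$(A_i\otimes Q^{1/2})T=\sum_j(A_iA_j)\otimes(Q^{1/2}A_j)$$
has norm at most $\mu(G_i)_{ab}$. The norm of a block matrix is at most the norm of the matrix of its block norms, so $\|(A_i\otimes Q^{1/2})T\|\le\mu^2$.

Take a unit vector $u$ with $Tu=\pm\tau u$. Then $\tau\le u^TWu\le\|Wu\|$, and therefore
$$\tau^4\le\tau^2\|Wu\|^2=\|WTu\|^2=\sum_i\|(A_i\otimes Q^{1/2})Tu\|^2\le m\mu^4.$$
With (4) and (5), this proves the upper bound in (3).

For the lower bound, note that $Z={\rm vec}(X){\rm vec}(X)^T$ satisfies the four constraints whenever $\operatorname{tr}X=X\bullet X=1$. One such matrix is
$$X_d=\frac1{2d}\,{\rm diag}\big((1+\sqrt{2d-1})I_d,\ (1-\sqrt{2d-1})I_d\big).\tag{6}$$
Let $d=\lfloor\sqrt m\rfloor$ and $n=2d$. Take the $d^2$ matrices
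$$A_{ab}=\begin{bmatrix}0&e_ae_b^T\\e_be_a^T&0\end{bmatrix},\qquad1\le a,b\le d,$$
and let the other $m-d^2$ matrices be zero. With $\mathbf 1$ the all-ones vector, the matrix $G_i$ belonging to $A_{ab}$ is ${\rm diag}(e_a\mathbf 1^T,e_b\mathbf 1^T)$. Hence $\overline L_{\rm new}^2=(1+\sqrt d)/2$.

Here $Q=dI$, and $\sum_{a,b}A_{ab}X_dA_{ab}$ is obtained from $dX_d$ by exchanging its diagonal blocks. So $X_d$ gives $q=t=d^2$ and $B(Z)=d$. It follows that
$$\frac{\widetilde L_{\rm new}^2}{\overline L_{\rm new}^2}\ge\frac{2d}{1+\sqrt d}=2\Big(\sqrt d+\frac1{1+\sqrt d}\Big)-2>2\sqrt{d+1}-2>2m^{1/4}-2.\qquad\square$$

**Remark 1.** Adding zero rows and columns to the $A_i$ and to $X_d$ changes none of these values. We may thus assume $n\ge m$ and take $a_i=e_i$, so that Theorem 1 applies with $\nu=1$.

We next construct maps on which all four bounds and the hierarchy (2) fail together. Their Hessians are real forms of tensor products of Pauli matrices. For such families, $L_f^2$ lies between the independence number and the Lovász number of the anticommutation graph [11, 12]. We index the matrices by local solutions of a random linear system, as in Tulsiani's lower bounds for the independent set problem [13].

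Two lemmas are needed. The first will bound $L_f$ from above. Estimates of this kind are known from Pauli measurements [14]. We include a proof based on the online learning argument of [15].

**Lemma 2.** *Let $M,N\ge2$, and let $P_1,\dots,P_M$ be independent random Hermitian $N\times N$ matrices with $P_j^2=I$. Suppose that $\mathbb E(\operatorname{tr}\rho P_j)^2\le1/M$ for every $j$ and every fixed state $\rho$. Then, for an absolute constant $C_0$,*
$$\mathbb E\max_\rho\sum_j(\operatorname{tr}\rho P_j)^2\le C_0\log N\,\log^2M.$$

*Proof.* Fix $0<t\le1$ and let $R(t)=\max_\rho\#\{j:|\operatorname{tr}\rho P_j|\ge t\}$.

Given $\rho$, start from $H_0=0$ and put $\rho_\ell=e^{H_\ell}/\operatorname{tr}e^{H_\ell}$. As long as some $j$ satisfies $|\operatorname{tr}\rho P_j|\ge t$ and $|\operatorname{tr}\rho_\ell P_j|<t/2$, set $H_{\ell+1}=H_\ell\pm\frac t2P_j$, with the sign of $\operatorname{tr}\rho P_j$. The Golden–Thompson inequality $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$ for Hermitian matrices gives
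$$\frac{\operatorname{tr}e^{H_{\ell+1}}}{\operatorname{tr}e^{H_\ell}}\le\cosh\frac t2+\frac t2\sinh\frac t2\le\Big(1+\frac{t^2}4\Big)\cosh\frac t2\le e^{3t^2/8}.$$
Also $\operatorname{tr}e^{H_\ell}\ge e^{\operatorname{tr}\rho H_\ell}\ge e^{\ell t^2/2}$. So the process stops after at most $\ell_0=\lfloor8t^{-2}\log N\rfloor$ steps. The final state $\rho_\ell$ satisfies $|\operatorname{tr}\rho_\ell P_j|\ge t/2$ whenever $|\operatorname{tr}\rho P_j|\ge t$.

There are at most $(2M+1)^{\ell_0}$ lists $\pi$ of at most $\ell_0$ signed indices. Each list defines a state $\rho_\pi$ by the same updates, and $\rho_\pi$ depends only on the listed matrices. Let $Y_\pi$ count the unlisted $j$ with $|\operatorname{tr}\rho_\pi P_j|\ge t/2$. Then $R(t)\le\ell_0+\max_\pi Y_\pi$.

Fix $\pi$ and condition on the listed matrices. The counted events are then independent, and each has probability at most $4/(Mt^2)$. Thus $\mathbb E\,2^{Y_\pi}\le e^{4/t^2}$. By Jensen's inequality,
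$$\mathbb E R(t)\le\ell_0+\log_2\sum_\pi\mathbb E\,2^{Y_\pi}=O(t^{-2}\log N\log M).$$
Finally, $\sum_j(\operatorname{tr}\rho P_j)^2\le1+\sum_t4t^2R(t)$, where $t$ runs over $2^{-1},2^{-2},\dots,2^{-\lceil\log_2M\rceil}$. $\square$

The second lemma will bound $L_k$ from below. It is a version of the construction of Grigoriev [16], Schoenebeck [17] and Tulsiani [13].

Let $V=\{1,\dots,r\}\times\{1,\dots,b\}$ be a set of *sites*. A *transversal* $S\subseteq V$ contains exactly one site with each first coordinate, so we identify $\mathbb F_3^S$ with $\mathbb F_3^r$. For $\xi,\alpha\in\mathbb F_3^V$, put $\chi_\xi(\alpha)=\omega^{\xi\cdot\alpha}$, where $\omega=e^{2\pi\mathrm i/3}$. A function on $\mathbb F_3^V$ has *degree at most $\ell$* if it lies in the complex span of the $\chi_\xi$ with ${\rm wt}(\xi)\le\ell$. Degree is subadditive under products, and a function depending on only $\ell$ sites has degree at most $\ell$.

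**Lemma 3.** *Let $k\ge1$, $1\le h\le r$ and $s\ge4kr/h$. Let $\mathcal C\subseteq\mathbb F_3^r$ be a subspace such that every nonzero vector of $\mathcal C^\perp$ has weight greater than $3h$. Let $S_1,\dots,S_M$ be transversals satisfying*
$$\Big|\bigcup_{j\in J}S_j\Big|\ge(r-h)|J|\qquad\text{whenever }|J|\le s.\tag{7}$$
*Given $\theta_1,\dots,\theta_M\in\mathbb F_3^r$, let $g_j(\alpha)$ be the indicator of $\alpha|_{S_j}\in\theta_j+\mathcal C$. Then there is a linear functional $\mathcal E$ on the functions of degree at most $2kr$ such that $\mathcal E(1)=1$ and*

*(a) $\mathcal E(|\phi|^2)\ge0$ if $\deg\phi\le kr$;*

*(b) $\mathcal E(g_j\phi)=\mathcal E(\phi)$ for all $j$ if $\deg\phi\le(2k-1)r$.*

*Proof.* For $\eta=(\eta_1,\dots,\eta_M)\in(\mathcal C^\perp)^M$, let $|\eta|$ be the number of nonzero $\eta_j$. Let $\partial\eta\in\mathbb F_3^V$ be the sum of the $\eta_j$, each placed on $S_j$. We claim that
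$$|\eta|\le s\quad\Longrightarrow\quad{\rm wt}(\partial\eta)\ge h|\eta|.\tag{8}$$
Indeed, let $d_v$ count the $j$ with $\eta_j\ne0$ and $v\in S_j$. By (7), $\sum_{d_v\ge1}(d_v-1)\le h|\eta|$, so $\sum_{d_v\ge2}d_v\le2h|\eta|$. The $\eta_j$ have at least $3h|\eta|$ nonzero entries in total. At least $h|\eta|$ of these lie on sites with $d_v=1$, where they cannot cancel.

Call $\xi$ *derivable* if ${\rm wt}(\xi)\le2kr$ and $\xi=\partial\eta$ for some $\eta$ with $|\eta|\le s$. By (8), such an $\eta$ has $|\eta|\le s/2$. Applying (8) to the difference of two choices shows that $\eta$ is unique. Define $\mathcal E(\chi_\xi)=\omega^{\sum_j\eta_j\cdot\theta_j}$ for derivable $\xi$, and $\mathcal E(\chi_\xi)=0$ otherwise.

The sum or difference of two derivable vectors is derivable whenever its weight is at most $2kr$. Hence
$$\mathcal E(\chi_{\xi+\xi'})=\mathcal E(\chi_\xi)\,\mathcal E(\chi_{\xi'})\tag{9}$$
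whenever $\xi'$ is derivable and both $\xi$ and $\xi+\xi'$ have weight at most $2kr$.

On vectors of weight at most $kr$, derivability of $\xi-\xi'$ is an equivalence relation. Choose a representative $\xi_\Omega$ of each class $\Omega$. For $\phi=\sum_\xi\phi_\xi\chi_\xi$ of degree at most $kr$, (9) gives
$$\mathcal E(|\phi|^2)=\sum_\Omega\Big|\sum_{\xi\in\Omega}\phi_\xi\,\mathcal E(\chi_{\xi-\xi_\Omega})\Big|^2\ge0.$$
This is (a). Next, $g_j$ is the average of $\omega^{-\xi'\cdot\theta_j}\chi_{\xi'}$ over $\xi'\in\mathcal C^\perp$ placed on $S_j$. Each such $\xi'$ is derivable, with $\mathcal E(\chi_{\xi'})=\omega^{\xi'\cdot\theta_j}$. So (9) gives (b). $\square$

**Theorem 3.** *For every $0<\delta<1$ there are constants $C$ and $m_0$ with the following property. For all $m\ge m_0$ and $k\ge1$, there are symmetric signed permutation matrices $A_1,\dots,A_m$ of order $n$, with $m\le n\le m^{Ck}$, such that*
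$$L_f^2\le km^\delta,\qquad L_k^2\ge m^{1-\delta},\qquad L^2=L_{\rm new}^2=\overline L_{\rm new}^2=\widetilde L_{\rm new}^2=m.$$

*Proof.* Put $r=\lceil\log_{3/2}m\rceil$. Let $h$ be any integer satisfying
$$1\le h\le r/3,\qquad\kappa:=(2r/h)^{3h}\le m/2,\tag{10}$$
and put $s=\lceil4kr/h\rceil$ and $b=s\lceil12^{r/h}\rceil$. We construct matrices with
$$n=2^{rb+2},\qquad L_f^2\le C_1\kappa br^3,\qquad L_k^2\ge\frac m{2\kappa},\tag{11}$$
where $C_1$ is an absolute constant. The value of $h$ is chosen at the end.

*Construction.* Let $\mathcal C^\perp$ be a maximal subspace of $\mathbb F_3^r$ whose nonzero vectors all have weight greater than $3h$. By maximality, each of its cosets contains a vector of weight at most $3h$. Hence
$$K:=|\mathcal C|\le\sum_{i\le3h}\binom ri2^i\le\Big(\frac{2er}{3h}\Big)^{3h}\le\kappa.$$
Let $M=\lfloor m/K\rfloor$. Then $2\le M\le(3/2)^r$ and $M\ge m/(2\kappa)$. Choose transversals $S_1,\dots,S_M$ and vectors $\theta_1,\dots,\theta_M\in\mathbb F_3^r$ independently and uniformly.

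Index the three Pauli matrices by $\mathbb F_3$:
$$\sigma_0=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\sigma_1=\begin{bmatrix}0&-\mathrm i\\\mathrm i&0\end{bmatrix},\qquad\sigma_2=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$
For a transversal $S$ and $\theta\in\mathbb F_3^S$, let $P(S,\theta)$ be the tensor product over $V$ with factor $\sigma_{\theta_v}$ at each $v\in S$ and $I_2$ elsewhere. Let $P_1,\dots,P_m$ consist of the $MK$ matrices
$$P_{j,w}=P(S_j,\theta_j+w),\qquad1\le j\le M,\ w\in\mathcal C,$$
followed by $m-MK<K$ identity matrices. Define
$$A_i=I_2\otimes\begin{bmatrix}\operatorname{Re}P_i&-\operatorname{Im}P_i\\\operatorname{Im}P_i&\operatorname{Re}P_i\end{bmatrix}.$$
These are symmetric signed permutation matrices of order $n=2^{rb+2}\ge m$, and $A_i^2=I$. The passage from $P_i$ to $A_i$ preserves commutation and the norms of real linear combinations.

*The four bounds.* Since $Q=mI$, we have $L^2=L_{\rm new}^2=m$. Every row and column of $G_i$ sums to $m$, so $\overline L_{\rm new}^2=m$. The matrix $X_{n/2}$ from (6) commutes with every $A_i$. It therefore gives $q=t=m^2$ and $B(Z)=m$. By Theorem 2, $\widetilde L_{\rm new}^2=m$.

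*The upper bound on $L_f$.* By the Cauchy–Schwarz inequality,
$$L_f^2=\max_{\|c\|=1}\max_\rho\Big(\sum_ic_i\operatorname{tr}\rho P_i\Big)^2\le K+\sum_{w\in\mathcal C}\max_\rho\sum_j(\operatorname{tr}\rho P_{j,w})^2.$$
Fix a state $\rho$ and a transversal $S$, and let $\rho_S$ be the partial trace of $\rho$ over the sites outside $S$. The $3^r$ Pauli products on $S$ are orthogonal in the trace inner product, and each has squared norm $2^r$. By Bessel's inequality,
$$\sum_{\theta}(\operatorname{tr}\rho P(S,\theta))^2\le2^r\operatorname{tr}(\rho_S^2)\le2^r.$$
Thus $\mathbb E(\operatorname{tr}\rho P_{j,w})^2\le(2/3)^r\le1/M$. For fixed $w$, the matrices $P_{1,w},\dots,P_{M,w}$ are independent, so Lemma 2 applies with $N=2^{rb}$. It gives $\mathbb EL_f^2=O(Kbr^3)$. By Markov's inequality, the bound on $L_f$ in (11) holds with probability at least $1/2$.

*Expansion.* Fix $J$ with $1\le|J|=\ell\le s$, and reveal the $r\ell$ sites of the $S_j$, $j\in J$, one at a time. Each repeats an earlier site with conditional probability at most $s/b$. If (7) fails for $J$, there are at least $h\ell$ repeats. Hence (7) fails with probability at most
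$$\sum_{\ell\ge1}M^\ell\,2^{r\ell}(s/b)^{h\ell}\le\sum_{\ell\ge1}4^{-r\ell}\le\frac13.$$
We fix an outcome for which both (7) and the bound on $L_f$ hold.

*The lower bound on $L_k$.* Let $\lambda$ be feasible in (2). Terms of highest or lowest degree cannot cancel in a sum of squares. So every squared polynomial is homogeneous of degree $k$ in $c$ and linear in $y$, and
$$\|c\|^{2k-2}\big(\lambda\|c\|^2I-A(c)^2\big)=U(c)^TU(c)\tag{12}$$
for a real matrix polynomial $U$ that is homogeneous of degree $k$.

Fix $\alpha\in\mathbb F_3^V$. For $i=(j,w)$, let $z_i(\alpha)$ be the indicator of $\alpha|_{S_j}=\theta_j+w$. For the added identity matrices, let $z_i=0$. Put
$$\zeta=\sum_iz_i=\sum_jg_j,$$
with $g_j$ as in Lemma 3.

If $z_i(\alpha)=1$, then the factor of $P_i$ at each site $v$ is $I_2$ or $\sigma_{\alpha_v}$. Therefore the symmetric matrices $D_i=z_i(\alpha)A_i$ commute, and we can substitute them for the variables $c_i$. Explicitly, the map
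$$\sum_\beta H_\beta\,c_1^{\beta_1}\cdots c_m^{\beta_m}\ \longmapsto\ \sum_\beta H_\beta\otimes D_1^{\beta_1}\cdots D_m^{\beta_m}$$
on matrix polynomials respects products and transposes. It sends $\|c\|^2I$ to $\zeta(\alpha)I$, and $A(c)$ to $\sum_iz_i(\alpha)A_i\otimes A_i$.

The unit vector $u={\rm vec}(I)/\sqrt n$ is fixed by every $A_i\otimes A_i$. Substituting in (12) and evaluating the quadratic form at $u$ gives
$$\lambda\zeta(\alpha)^k-\zeta(\alpha)^{k+1}=\|U(D_1,\dots,D_m)u\|^2\qquad\text{for all }\alpha.\tag{13}$$
Each coordinate of $U(D_1,\dots,D_m)u$ is a real polynomial of degree at most $k$ in the $z_i$. It is therefore a function of $\alpha$ of degree at most $kr$.

Apply the functional of Lemma 3 to (13). By (a), the right side has a nonnegative value. By (b) and induction, $\mathcal E(\zeta^\ell)=M^\ell$ for $\ell\le2k$. Hence $\lambda M^k\ge M^{k+1}$, so $L_k^2\ge M$. This completes the proof of (11).

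*Choice of $h$.* Choose $0<\gamma<1/4$ with $3\gamma\log(2/\gamma)<\frac\delta2\log\frac32$, and take $h=\lceil\gamma r\rceil$. For $m$ large in terms of $\delta$, we have
$$\kappa\le(2/\gamma)^{3\gamma r+3}\le m^{\delta/2},$$
and (10) holds. Moreover, $b/k$ is bounded by a constant depending only on $\delta$. Since $r=O(\log m)$, the theorem follows from (11). $\square$

**Remark 2.** Take $a_i=e_i$ in Theorem 3. Then $F_m(\epsilon)$ is convex for all $\epsilon<\frac12(km^\delta)^{-1/2}$. Through Theorem 1, level $k$ certifies a radius of at most $\frac12m^{-(1-\delta)/2}$, and each of Xia's bounds returns exactly Polyak's original radius $\frac12m^{-1/2}$.

## 3 Discussion

The dependence on $k$ in Theorem 3 is essentially optimal. The matching upper bound comes from the known kernel argument of Reznick [18] (see also [8]), which we include for completeness.

**Corollary 1.** *There is an absolute constant $C_2$ such that, for all sufficiently large $m$ and all $1\le k\le m$,*
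$$\frac mk\,e^{-C_2\sqrt{\log m\,\log\log m}}\ \le\ \sup\frac{L_k^2}{L_f^2}\ \le\ 1+\frac m{2k},$$
*where the supremum is over all $n$ and all $A_1,\dots,A_m$.*

*Proof.* For the lower bound, take $h=\lceil\sqrt{r/\log r}\,\rceil$ in the proof of Theorem 3. Both $\log\kappa$ and $\log(b/k)$ are then $O(\sqrt{r\log r})$. So (10) holds for large $m$, and (11) gives the claim.

For the upper bound, let $H(c)=L_f^2\|c\|^2I-A(c)^2\succeq0$, and let $g$ be a standard Gaussian vector in $\mathbb R^m$. By rotation invariance,
$$\mathbb E\big[(g^Tc)^{2k}gg^T\big]=(2k-1)!!\,\|c\|^{2k-2}\big(\|c\|^2I+2k\,cc^T\big).$$
Since $H$ is quadratic, it follows that
$$\frac{\mathbb E\big[(g^Tc)^{2k}\,y^TH(g)y\big]}{(2k-1)!!}+\|c\|^{2k}y^TQy=\|c\|^{2k-2}\Big((m+2k)L_f^2\|c\|^2\|y\|^2-2k\|A(c)y\|^2\Big).$$
The left side is a sum of squares, because sums of squares of a fixed degree form a closed convex cone. Dividing by $2k$ finishes the proof. $\square$

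Theorem 2 concerns mainly large $m$. The conjecture already fails in the dimensions tested numerically in [4].

**Example 1.** Let $n=3$, $m=2$, and $f(x)=(x_1x_2+x_2,\ x_1x_3+x_3)$, so that $\nu=1$ and
$$A_1=\begin{bmatrix}0&1&0\\1&0&0\\0&0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0&1\\0&0&0\\1&0&0\end{bmatrix},\qquad G_1=\begin{bmatrix}1&0&0\\0&1&1\\0&0&0\end{bmatrix}.$$
The matrix $G_2$ is obtained from $G_1$ by exchanging the last two coordinates. Hence $\overline L_{\rm new}^2=(1+\sqrt2)/2$.

Take $X=\frac13{\rm diag}(-1,2,2)$, for which $\operatorname{tr}X=X\bullet X=1$. We have $Q={\rm diag}(2,1,1)$ and $\sum_iA_iXA_i=\frac13{\rm diag}(4,-1,-1)$. So $Z={\rm vec}(X){\rm vec}(X)^T$ gives $q=4/3$ and $t=2$, and
$$\widetilde L_{\rm new}^2\ge\frac{1+\sqrt2}{\sqrt3}>\frac{1+\sqrt2}2=\overline L_{\rm new}^2.$$

**Remark 3.** With $A_i^2$ in place of $|A_i^2|$, as printed in [4], the Gershgorin expression need not bound $L_f$. For
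$$A_1=A_2=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix},$$
it equals $1$, whereas $L_f^2=2$. The version used here is valid, by Gershgorin's theorem and the inequality $\sum_j|y^TA_iA_jy|\le|y|^TG_i|y|$. In Example 1 and in the constructions of Theorems 2 and 3, every $A_i^2$ is entrywise nonnegative. Our counterexamples therefore apply to the conjecture as originally stated.

## 4 Conclusions

Xia's semidefinite bound never exceeds $L_{\rm new}$, but it can exceed the Gershgorin bound by the sharp factor $(\sqrt2+o(1))m^{1/8}$. When $n$ is unrestricted, level $k\le m$ of (2) loses a factor $m^{o(1)}\sqrt{m/k}$ in the worst case. This lower bound is unconditional, but it is specific to (2). It does not cover hierarchies that also raise the degree in $y$, or arbitrary algorithms for $L_f$.

We leave two questions. Can the subpolynomial factor in Corollary 1 be replaced by a constant at all levels? Can the exponent in the bound $n\le m^{Ck}$ of Theorem 3 be made independent of $k$?
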